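# The Depth of Universal Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many layers a gated linear network with half-space gates needs for local learning to be universal. Veness et al. (2017) obtained universality in the limit of infinite depth, and asserted that two layers suffice for continuous targets. We show that this assertion fails in every dimension $d\ge2$. There are smooth problems with Bayes loss arbitrarily close to zero on which their two-layer network, at any width, does essentially no better than a fair coin. We also show that a third layer, or a second half-space in each gate, restores universality. For $d\ge 2$, networks with $L$ layers and $m$ half-spaces per gate are universal exactly when $L\ge2$ and $L+m\ge4$.

## 1 Introduction

This paper studies what a shallow network can learn when each neuron is trained separately to predict the label. Gated linear networks (GLNs) are built on this principle. A neuron divides the input space into cells and runs a logistic regression on the previous layer in each cell. These problems are convex, so training has a well-defined limit. The functions obtained in the limit form the *effective capacity* of the network, which can be smaller than the set of functions it can represent.

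Two layers of half-space gates can represent any target to arbitrary accuracy. However, a trained neuron passes on its half-space only if that half-space is correlated with the label. We show that the half-spaces discarded in this way can be indispensable, even for smooth data and unlimited width. We then find the smallest changes to the architecture that recover them.

### 1.1 Related Work

#### 1.1.1 Gated linear networks

Veness et al. (2017) introduced GLNs and identified the limit of no-regret training. Their universality result for half-space gates assumes an absolutely continuous input distribution and lets the depth tend to infinity. Their remark on the universality of shallow half-spaces, and their Appendix E, state that two layers suffice for continuous targets on compact sets. An argument is given for $d=1$ and sketched for $d>1$. Veness et al. (2021) use gates composed of several random half-spaces, and refer to the earlier paper for universality. We know of no earlier proof of universality at fixed depth and fixed gate size for $d\ge2$, nor of a lower bound that allows arbitrary half-spaces and arbitrary width.

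#### 1.1.2 Learning from the predictions of other learners

It is well known that a learner does not transmit a feature that is uncorrelated with the label. This effect drives the exclusive-or example of Veness et al. (2017), which uses two fixed gates. It also drives the depth lower bounds of Kearns et al. (2025) for networks of regressors. Bateni et al. (2026a,b) and Pal (2026) sharpen those bounds and extend them to the logistic loss. In these works the features form a finite list designed together with the target. Here the network may use every half-space, so exact cancellations must hold on open sets of gates.

#### 1.1.3 Tomography

We use the range and support theorems for the Radon transform (Helgason, 2011; Ludwig, 1966). Our second example starts from the classical radial null functions of the interior problem (Natterer, 1986, Section VI.4). The planar case of the formula we use for them appears in Hägg (2026, Section 3). Our first example starts from the classical gap between the $L^1$ norms of the Dirichlet and de la Vallée Poussin kernels. It moves this gap to the Radon transform by rescaling, in the spirit of the transference arguments of de Leeuw (1965) and Fefferman (1971).

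### 1.2 Contribution

The contributions of this paper are:

- a disproof of two-layer universality in every dimension $d\ge2$, with excess loss approaching the largest possible value $\log 2$;
- a proof that two layers with two random half-spaces per gate are universal for all compactly supported input distributions, and that three layers suffice with one half-space per gate;
- an example that a three-layer network learns with one neuron in its first layer, but fails to learn when that layer is made very wide;
- the resulting classification of universal architectures by depth and gate size.

### 1.3 Paper Outline

Section 2 describes the model. Section 3 states the results and explains the ideas behind them. Section 4 locates the gap in the earlier two-layer argument. The proofs are in the appendices.

## 2 Networks with Half-Space Gates

### 2.1 Notation

Let $B_r$ be the closed ball of radius $r$ about the origin of $\mathbb R^d$. For $\theta\in S^{d-1}$ and $s\in\mathbb R$, let $H_{\theta,s}=\{z:\theta\cdot z\ge s\}$. Half-spaces carry the topology of $S^{d-1}\times\mathbb R$. We write $\sigma$ for the sigmoid, $\operatorname{logit}$ for its inverse, $h$ for the binary entropy and $\mathcal D$ for the Bernoulli relative entropy.

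Throughout, the input $z$ has a compactly supported distribution $\mu$. The label is $1$ with probability $f(z)$, where $f:\mathbb R^d\to[0,1]$ is measurable. If $\mu(A)>0$, then $f_A$ is the mean of $f$ on $A$, and $\bar f=f_{\mathbb R^d}$. We call $\mu$ *diffuse* if every hyperplane has measure $0$ or $1$. Every distribution with a density on an affine subspace is diffuse.

The loss of a bounded logit $v$, and the Bayes loss, are
$$\ell_f(v)=\int\big(\log(1+e^{v})-fv\big)\,d\mu,\qquad \ell_f^*=\int h(f)\,d\mu .$$
The *excess loss* is $\ell_f(v)-\ell^*_f=\int\mathcal D(f,\sigma(v))\,d\mu\ge0$. The map $\ell_f$ is $1$-Lipschitz for the norm of $L^1(\mu)$.

### 2.2 Model

A neuron consists of a *gate*, which is a finite measurable partition of $\mathbb R^d$ into cells, and a compact convex weight set $\mathcal W$ containing $0$. The gate has *context dimension* $m$ if it is the partition generated by at most $m$ half-spaces. A neuron with one cell is *ungated*.

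The input $q(z)$ of a neuron lists the constant $1$ and the logits of the previous layer. On a cell $A$ the neuron outputs the logit $w_A\cdot q(z)$, where $w_A\in\mathcal W$. The last layer has a single output neuron. Unless we say otherwise, networks are fully connected and have no base predictors, so the first layer receives only the constant.

### 2.3 Learning

The learned weights are defined layer by layer by
$$w_A\in\operatorname*{arg\,min}_{w\in\mathcal W}\int_A\big(\log(1+e^{w\cdot q})-f\,w\cdot q\big)\,d\mu. \tag{1}$$
By strict convexity the resulting logit is unique $\mu$-almost everywhere. These are the limits of no-regret training identified by Veness et al. (2017, Theorem 1(1) and Appendix B). All our statements concern the logits defined by (1).

For example, a first-layer neuron with $\mathcal W=[-b,b]$ outputs $\operatorname{logit}f_A$, clipped to $[-b,b]$, on each cell $A$.

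## 3 Effective Capacity at Small Depth

The first theorem concerns the architecture in Appendix E of Veness et al. (2017). It also permits polynomial base predictors, which include the usual choice of feeding the coordinates of $z$ to the first layer as logits.

**Theorem 1 (Two layers).** *Let $d\ge2$ and $k\ge1$. Consider two-layer networks with a first layer of context dimension $1$ and an ungated output neuron. The width, half-spaces and weight sets are arbitrary, and the first layer may receive any base logits that are polynomials of degree at most $k$.*

1. *For every $\varepsilon>0$ there are a distribution $\mu$ with a smooth positive density on $B_1$ and a smooth $f:B_1\to(0,1)$ such that $\ell_f^*\le\varepsilon$, while every such network has loss at least $\log2-\varepsilon$.*
2. *Let $\mu$ have a density that is smooth and positive on some open ball. There are a smooth $f:\mathbb R^d\to[1/4,3/4]$ and a constant $c>0$ such that every such network has excess loss at least $c$.*

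The next theorem rules out two natural repairs: gating the output neuron, and adding a layer above a very wide first layer.

**Theorem 2 (Gated outputs and wide first layers).** *Let $d$ be even. There are a distribution $\mu$ with a smooth positive density on $B_1$, a smooth $f:B_1\to[1/4,3/4]$, and positive constants $c_1,c_2,\dots$ such that the following hold whenever the output gate has at most $J$ cells.*

1. *Every two-layer network whose first layer has context dimension $1$ has excess loss at least $c_J$.*
2. *Consider three-layer networks with hidden weights in $[-b,b]$. Fix $b\ge1$, the output neuron, and any second layer of context dimension $1$. Gate the first layer by the first $n$ terms of any dense sequence of half-spaces. Then the excess loss has lower limit at least $c_J$ as $n\to\infty$.*

Three other changes do succeed. We describe the shape of a network by listing the widths of its layers.

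**Theorem 3 (Universality).** *In each network below, let the hidden weights lie in $[-b,b]$, and let the output neuron be ungated with weights in $[-n,n]$. The excess loss $\mathcal E_{b,n}$ satisfies*
$$\lim_{b\to\infty}\lim_{n\to\infty}\mathcal E_{b,n}=0$$
*for every compactly supported $\mu$ and measurable $f$ in the following cases.*

1. *The shape is $n$-$1$. The first-layer gates are generated by the first $n$ terms of any dense sequence of $m$-tuples of half-spaces, where $m\ge2$.*
2. *The shape is $n$-$n$-$1$, and the $j$th neuron of the second layer reads only the constant and the $j$th neuron of the first layer. These two neurons are gated by $H_j$ and $K_j$ respectively, where $(K_j,H_j)_j$ is any dense sequence of pairs of half-spaces.*
3. *The shape is $1$-$n$-$1$, and $\mu$ is diffuse. The first gate is a suitable half-space, depending only on $\mu$ and $f$. The second layer is gated by the first $n$ terms of any dense sequence of half-spaces.*

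Independent draws from a distribution with full support are almost surely dense. Parts (1) and (2) therefore hold for the random half-spaces of Veness et al. (2021), on a single event of probability one that serves all $\mu$ and $f$.

For positive integers $L$ and $m$, call $(L,m)$ *universal on $\mathbb R^d$* if the following holds for every diffuse $\mu$ and measurable $f$. Arbitrarily small excess loss is attained by fully connected networks with $L$ layers, gates of context dimension $m$, and cubes as weight sets.

**Corollary 4.** *The pair $(L,m)$ is universal on $\mathbb R$ if and only if $L\ge2$. For $d\ge2$, it is universal on $\mathbb R^d$ if and only if $L\ge2$ and $L+m\ge4$.*

The proofs of these four results are in Appendices B to E.

**Intuition for the lower bounds.** Place an even number of equal atoms on a line and give them alternating labels. A threshold after the $2j$th atom sees balanced labels on both sides, so its neuron outputs zero. Atoms $2j$ and $2j+1$ are therefore never distinguished. This example disappears when the atoms are spread out, as the case $d=1$ of Corollary 4 shows.

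For $d\ge2$ we obtain the same effect with smooth data. We construct two functions $g$ and $r$ that nearly agree in $L^1$, yet on every half-space at least one of them has integral zero. We let $(f-\frac12)\,d\mu$ be proportional to $g\,dz$. Every half-space that the first layer transmits is then orthogonal to $r$. Hence so is the output logit, which makes it useless for predicting the label.

**Intuition for the upper bounds.** Suppose a half-space $H$ is discarded because $f_H=\bar f$. If $H$ lies in a half-space $K$ with $f_K\ne\bar f$, then $f_H\ne f_K$. A neuron that already distinguishes $K$ from its complement will thus transmit $H$. This gives Parts (1) and (2) of Theorem 3. Part (3) needs one $K$ that recovers enough half-spaces at once, and we find it by an argument of Sard type.

Two remarks complete the picture.

**Remark 5 (Other measures of error).** The lower bounds also exclude approximation in $L^1(\mu)$, and hence uniform approximation. Let $v$ be the learned output logit and $p=\sigma(v)$. Shrinking the weights towards $0$ cannot reduce the loss, so $\int(f-p)v\,d\mu\ge0$. Also $\mathcal D(f,p)\le(f-p)(\operatorname{logit}f-v)$. The excess loss is therefore at most $\|\operatorname{logit}f\|_\infty\|f-p\|_{L^1(\mu)}$.

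**Remark 6 (Perturbations).** Exact cancellation is needed only because the weights are unrestricted. Suppose there are no base predictors, the first-layer weight sets are $[-b,b]$ with $b\ge1$, and the output weights have $\ell_1$ norm at most $W$. If the target in Theorem 1(1) is changed by at most $\eta$ in $L^1(\mu)$, the loss remains at least $\log2-\varepsilon-(2b+4)W\eta$. This is proved at the end of Appendix B.

## 4 Relationship to the Radon Inversion Argument

The sketch in Appendix E of Veness et al. (2017) uses Radon inversion to write a smooth function as a superposition of half-space indicators. This shows that two layers can *represent* the target. Training, however, fixes the first-layer weights, and the output neuron receives the indicator of $H$ only when $f_H\ne f_{H^c}$. The inversion formula may need the missing half-spaces.

In one dimension the omission does not affect the loss. If all thresholds in an interval are discarded, then $f=\bar f$ almost everywhere on that interval, so none of them is needed (Lemma 16). Theorem 1 shows that no such principle holds for $d\ge2$. Our examples do not contradict the infinite-depth result of Veness et al. (2017).

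## 5 Conclusion

In dimension at least two, local learning with one half-space per gate needs exactly three layers, one more than representation needs. With two half-spaces per gate, two layers suffice.

The upper bounds are qualitative and give no rates in width, weight size or sample size. Two further questions remain open. First, for odd $d\ge3$, our counterexample with a gated output is supported on a plane. We do not know whether there is one with a density on $\mathbb R^d$. Second, is there a fixed depth at which *all* sufficiently wide, fully connected networks with dense gates of context dimension $1$ are universal? By Theorem 2, that depth would have to be at least four.

## Appendix A. Standard Tools

Let $d\ge2$. The Radon transform $Ru(\theta,s)$ is the integral of $u$ over the hyperplane $\{\theta\cdot z=s\}$. It satisfies the slice identity $\hat u(t\theta)=\int e^{-its}Ru(\theta,s)\,ds$, and $R\Delta u=\partial_s^2Ru$. We use two results from Helgason (2011, Chapter I, Section 2).

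**Range theorem.** *Let $\Psi\in C_c^\infty(S^{d-1}\times\mathbb R)$ satisfy $\Psi(-\theta,-s)=\Psi(\theta,s)$. Suppose that for each integer $j\ge0$, the moment $\int s^j\Psi(\theta,s)\,ds$ is the restriction to the sphere of a homogeneous polynomial of degree $j$, possibly zero. Then $\Psi=Ru$ for a unique $u\in C_c^\infty(\mathbb R^d)$.*

**Support theorem.** *Let $u\in C_c^\infty(\mathbb R^d)$ and let $C$ be compact and convex. If $Ru$ vanishes on every hyperplane disjoint from $C$, then $u$ vanishes outside $C$.*

We apply the support theorem to measures. Suppose a compactly supported finite signed measure $\lambda$ has $\lambda(H)=0$ for every half-space $H$ disjoint from $C$. Then $\lambda$ is supported in $C$. To see this, convolve $\lambda$ with a mollifier supported in $B_\eta$. The result integrates to zero over all half-spaces disjoint from $C+B_\eta$. Differentiate in the offset, apply the theorem, and let $\eta\to0$.

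In any dimension, call a half-space $H$ *regular* if $\mu(\partial H)=0$. If $H$ is regular and $H_n\to H$, then $\mu(H_n\triangle H)\to0$ by dominated convergence.

**Lemma 7.** *Consider a sequence of neurons with a common weight set. Suppose their cells converge in $\mu$-measure, and their inputs are uniformly bounded and converge in $L^1(\mu)$. Then their learned logits converge in $L^1(\mu)$ to that of the limiting neuron.*

*Proof.* The objectives in (1) converge uniformly on the compact set $\mathcal W$. Every limit point of the minimisers therefore minimises the limiting objective. All minimisers of that objective give the same logit almost everywhere on the cell. ∎

## Appendix B. Proof of Theorem 1

Fix $d\ge2$ and $k\ge1$. Say that a function $u$ is *balanced* on a half-space $H$ if
$$\int_HPu\,dz=\int_{H^c}Pu\,dz=0$$
for every polynomial $P$ of degree at most $k$. The theorem rests on the following construction.

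**Proposition 8.** *For every $\delta>0$ and every open ball, there are real smooth functions $g,r$, compactly supported in that ball, such that:*

1. *$\|g\|_1=1$ and $\|g-r\|_1<\delta$;*
2. *$\int Pg\,dz=\int Pr\,dz=0$ for every polynomial $P$ of degree at most $k$;*
3. *on every half-space, at least one of $g$ and $r$ is balanced.*

Let $\mathcal S$ be the space of real smooth functions $\Psi$ on $S^{d-1}\times\mathbb R$ that satisfy $\Psi(-\theta,-s)=\Psi(\theta,s)$ and decay rapidly in $s$ together with all derivatives. Give it the Schwartz topology. Define a real function $\Lambda\Psi$ on $\mathbb R^d$ by
$$\widehat{\Lambda\Psi}(t\theta)=t^{2k}\int e^{-its}\Psi(\theta,s)\,ds\qquad(t>0).$$
By the slice identity, $\Lambda Ru=(-\Delta)^ku$ for every Schwartz function $u$.

**Lemma 9.** *The map $\Lambda:\mathcal S\to L^1(\mathbb R^d)$ is continuous. If $\Psi'(\theta,s)=\Psi(\theta,a(s-y\cdot\theta))$ with $a>0$ and $y\in\mathbb R^d$, then $\|\Lambda\Psi'\|_1=a^{2k-1}\|\Lambda\Psi\|_1$.*

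*Proof.* Let $M=\widehat{\Lambda\Psi}$. Since $k\ge1$, the chain rule gives a continuous seminorm $N$ on $\mathcal S$ such that
$$|\partial^\alpha M(\xi)|\le N(\Psi)\,|\xi|^{-|\alpha|}\min\{|\xi|,|\xi|^{-1}\}\qquad(|\alpha|\le d+1).$$
Take a smooth partition of unity $\sum_{j\in\mathbb Z}\zeta(2^{-j}\xi)=1$ on $\mathbb R^d\setminus\{0\}$, with $\zeta$ supported in an annulus. The function $\zeta(\xi)M(2^j\xi)$ has $C^{d+1}$ norm $O(2^{-|j|}N(\Psi))$. Its inverse Fourier transform is therefore $O\big(2^{-|j|}N(\Psi)(1+|z|)^{-d-1}\big)$. Dilating the frequency variable does not change the $L^1$ norm of the inverse transform. Summing over $j$ proves continuity.

For the second claim, $\widehat{\Lambda\Psi'}(\xi)=a^{2k-1}e^{-iy\cdot\xi}M(\xi/a)$. ∎

*Proof of Proposition 8.* We construct a succession of pairs $\Psi_g,\Psi_r\in\mathcal S$, each satisfying
$$\|\Lambda\Psi_g-\Lambda\Psi_r\|_1<\delta\,\|\Lambda\Psi_g\|_1. \tag{2}$$
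The inequality is strict, so it survives perturbations of $\Lambda\Psi_g$ and $\Lambda\Psi_r$ that are small in $L^1$.

**Step 1: disjoint directions.** Let $D_n(t)=\sum_{|j|\le n}e^{ijt}$. Let $F_n(t)=\sum_j(1-|j|/n)_+e^{ijt}$ be the Fejér kernel, and put $V_n=2F_{2n}-F_n$. The mean of $|V_n|$ over a period is at most $3$, whereas the mean of $|D_n|$ tends to infinity. Fix $n$ for which the ratio of these means is less than $\delta$. The frequencies of $D_n-V_n$ satisfy $n<|j|<2n$.

Choose a nonzero real Schwartz function $\kappa$ with $\hat\kappa$ supported in $B_1$, and set
$$g_0(z)=D_n(z_1)\cos(z_2)\,\kappa(z/T),\qquad r_0(z)=(D_n-V_n)(z_1)\cos(z_2)\,\kappa(z/T).$$
By periodic averaging, $\|g_0-r_0\|_1/\|g_0\|_1$ converges to the ratio above as $T\to\infty$.

The Fourier transforms of $g_0$ and $r_0$ are supported within distance $1/T$ of the points $(j,\pm1,0,\dots,0)$, with $|j|\le n$ and $n<|j|<2n$ respectively. The quantity $|j|/\sqrt{j^2+1}$ increases strictly with $|j|$. Hence, for large $T$, there are $0<s_1<s_2<1$ such that $|\xi_1|/|\xi|\le s_1$ on the first support and $|\xi_1|/|\xi|\ge s_2$ on the second.

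Both supports avoid the origin, so $(-\Delta)^{-k}g_0$ and $(-\Delta)^{-k}r_0$ are Schwartz functions. Let $\Psi_g$ and $\Psi_r$ be their Radon transforms. For large $T$ they satisfy (2). By the slice identity, $\Psi_g$ vanishes unless $|\theta_1|\le s_1$, and $\Psi_r$ vanishes unless $|\theta_1|\ge s_2$.

**Step 2: disjoint offsets.** Choose even functions $\chi_g,\chi_r\in C_c^\infty(\mathbb R)$ with disjoint supports, such that $\chi_g=1$ on $[-s_1,s_1]$ and $\chi_r=1$ on $\{s_2\le|s|\le1\}$. For either subscript, $\chi(\theta_1)\Psi=\Psi$. The difference $\chi(\theta_1+s/a)-\chi(\theta_1)$ and each of its derivatives are $O((1+|s|)/a)$. Therefore
$$\Psi^a(\theta,s):=\chi(\theta_1+s/a)\,\Psi(\theta,s)\longrightarrow\Psi\quad\text{in }\mathcal S\text{ as }a\to\infty .$$
By Lemma 9, the pair $\Psi^a_g,\Psi^a_r$ satisfies (2) for large $a$. Now define, for either subscript,
$$\Phi(\theta,s)=\Psi^a(\theta,a(s-\theta_1))=\chi(s)\,\Psi(\theta,a(s-\theta_1)).$$
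This substitution multiplies both sides of (2) by $a^{2k-1}$. Thus $\Phi_g,\Phi_r$ satisfy (2), and they are supported over disjoint compact symmetric sets of offsets.

**Step 3: the moment conditions.** The expansion of $\Phi$ in real spherical harmonics converges in $\mathcal S$, and its partial sums are supported over the same offsets. We may therefore assume that each of $\Phi_g,\Phi_r$ is a finite sum of terms $Y(\theta)\phi(s)$, where $Y$ is a spherical harmonic of some degree $l$ and $\phi(-s)=(-1)^l\phi(s)$.

The $j$th moment of such a term is $m_jY(\theta)$, where $m_j=\int s^j\phi(s)\,ds$. It vanishes if $j-l$ is odd. If $j-l$ is even and nonnegative, it is the restriction of the homogeneous polynomial $m_j|\xi|^{j-l}Y(\xi)$. So only the finite set $I=\{0\le j<l:\ j\equiv l \bmod 2\}$ needs attention.

By linear independence of monomials, there are smooth functions $\psi_j$, $j\in I$, of parity $(-1)^l$ and compactly supported in $\{1<|s|<2\}$, with $\int s^i\psi_j\,ds=\mathbf 1[i=j]$ for $i,j\in I$. Replace $\phi$ by
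$$\phi(s)-\sum_{j\in I}m_jQ^{-j-1}\psi_j(s/Q).$$
This removes the moments indexed by $I$. By Lemma 9, it changes $\Lambda(Y\phi)$ by $O(Q^{-2k})$ in $L^1$ as $Q\to\infty$.

Use a large scale $Q$ for all terms of $\Phi_g$, and the scale $3Q$ for all terms of $\Phi_r$. Then (2) persists, and the two functions are still supported over disjoint compact symmetric sets of offsets $E_g$ and $E_r$. By the range theorem they equal $Ru_g$ and $Ru_r$, for real $u_g,u_r\in C_c^\infty(\mathbb R^d)$. Put
$$g=(-\Delta)^ku_g,\qquad r=(-\Delta)^ku_r.$$
Part (1) follows from (2) after normalisation. Part (2) follows by integration by parts.

**Step 4: balance.** Suppose $s\notin E_g$ and $0\le j\le k$. Define
$$G_j(\xi,s)=\int_{\xi\cdot z\ge s}(\xi\cdot z-s)^jg(z)\,dz .$$
For a unit vector $\theta$, integration by parts gives
$$G_j(\theta,s)=(-1)^k\int_s^\infty(t-s)^j\,\partial_t^{2k}Ru_g(\theta,t)\,dt=\pm j!\,\partial_s^{2k-1-j}Ru_g(\theta,s)=0 .$$
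Since $G_j(\xi,s)=|\xi|^jG_j(\xi/|\xi|,s/|\xi|)$ and $E_g$ is closed, $G_j(\xi,s)=0$ for all $\xi$ near the unit sphere. Applying $\partial_\xi^\alpha$ with $|\alpha|=j$ yields $\int_{H_{\theta,s}}z^\alpha g\,dz=0$. Together with Part (2), this shows that $g$ is balanced on $H_{\theta,s}$.

In the same way, $r$ is balanced on $H_{\theta,s}$ when $s\notin E_r$. No offset lies in both sets, which proves Part (3). Finally, a translation and an $L^1$-preserving dilation move the supports into the prescribed ball. ∎

*Proof of Theorem 1.* Let $g,r$ be as in Proposition 8, with $\delta<1/2$. Suppose $\mu$ has a density that is positive on their supports, and that $(f-\frac12)\,d\mu$ is a multiple of $g\,dz$. We claim that the output logit $v$ of every network in the theorem satisfies
$$\int vr\,dz=0. \tag{3}$$

Consider a first-layer neuron gated by $H$. If $g$ is balanced on $H$, the gradient of (1) vanishes at $w=0$ on both cells, so the neuron outputs zero. The same holds for an ungated first-layer neuron, by Proposition 8(2). Otherwise $r$ is balanced on $H$. The neuron's logit is a polynomial of degree at most $k$ on each cell, so it is orthogonal to $r$. The constant $1$ is also orthogonal to $r$. Since $v$ is a linear combination of these functions, (3) follows.

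**Part (1).** Take $g,r$ supported inside $B_1$, and let $\nu=\delta/\operatorname{vol}(B_1)$. On $B_1$ define
$$\rho=\sqrt{g^2+(g-r)^2+\nu^2},\qquad d\mu=\frac{\rho\,dz}{Z},\qquad f=\frac12+\frac g{2\rho},\qquad\tilde f=\frac12+\frac{g-r}{2\rho}.$$
The normalising constant satisfies $1\le Z\le1+2\delta$. Both $f$ and $\tilde f$ are smooth and take values in $(0,1)$. We have
$$\int\min\{f,1-f\}\,d\mu=\frac12-\frac1{2Z}\le\delta,$$
so Jensen's inequality gives $\ell^*_f\le h(\delta)$.

By (3), $\ell_f(v)=\ell_{\tilde f}(v)$. Concavity gives $h(p)\ge(1-|2p-1|)\log2$, and hence
$$\ell_f(v)\ge\int h(\tilde f)\,d\mu\ge\Big(1-\frac{\|g-r\|_1}Z\Big)\log2\ge(1-\delta)\log2. \tag{4}$$
Taking $\delta$ small proves Part (1).

**Part (2).** Let $\rho$ be the density of $\mu$. Take $g,r$ supported in a ball where $\rho$ is smooth and positive. For small $\tau$ let $f_\tau=\frac12+\tau g/\rho$, extended by $\frac12$ outside the ball.

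Suppose $\int r\operatorname{logit}f_\tau\,dz=0$ for all small $\tau$. Every odd Taylor coefficient of $\operatorname{logit}(\frac12+x)$ is nonzero, so $r$ is orthogonal to all odd powers of $g/\rho$. By the Weierstrass theorem and dominated convergence, $\int r\operatorname{sign}(g)\,dz=0$. This is impossible, because that integral is at least $\|g\|_1-\|g-r\|_1>0$.

We can therefore fix $f=f_\tau$, with values in $[1/4,3/4]$, such that $\int r\operatorname{logit}f\,dz\ne0$. For small $|t|$, (3) gives
$$\ell_f(v)=\ell_{f-tr/\rho}(v)\ge\int h(f-tr/\rho)\,d\mu .$$
The right side does not depend on the network. At $t=0$ it equals $\ell^*_f$ and has derivative $\int r\operatorname{logit}f\,dz\ne0$. A small $t$ of the appropriate sign completes the proof. ∎

*Proof of Remark 6.* Let $f'$ be the perturbed target. Write the output learned from $f'$ as $v_1+v_2$. Here $v_2$ collects the first-layer neurons that are ungated or on whose half-space $g$ is balanced. Let $W_1$ and $W_2$ be the $\ell_1$ norms of the corresponding output weights.

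Then $v_1$ satisfies (3), and hence (4), and $\|v_1\|_\infty\le bW_1$. Each neuron in $v_2$ has $\sum_A\mu(A)|f'_A-\frac12|\le\eta$. By convexity, the clipped logit of $\frac12+x$ has size at most $2b\coth(b/2)|x|\le(2b+4)|x|$. Hence $\|v_2\|_{L^1(\mu)}\le(2b+4)W_2\eta$, and
$$\ell_{f'}(v_1+v_2)\ge\ell_f(v_1)-bW_1\eta-(2b+4)W_2\eta\ge\log2-\varepsilon-(2b+4)W\eta.\qquad∎$$

## Appendix C. Proof of Theorem 2

The example nests two null functions of the interior problem. The first defeats the first layer, and the second defeats the second layer.

**Lemma 10.** *For even $d$ there is a smooth function $g(z)=F(|z|^2)$, supported in $B_1$, such that:*

1. *$\int_{H_{\theta,s}}g\,dz$ is zero for $|s|\le1/2$ and nonzero for $1/2<|s|<1$;*
2. *$F>0$ on $[0,1/4]$, and $F'(0)>0$.*

*Proof.* Let $\phi$ be smooth on $\mathbb R$, positive on $(1/4,1)$ and zero elsewhere. Put $A(\tau)=\sqrt\tau\,\phi'(\tau)$, extended by zero to $\tau<0$, and
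$$F(t)=\int_{\mathbb R}A^{(d/2)}(t+x^2)\,dx .$$
Polar coordinates and integration by parts give
$$Rg(\theta,s)=\int_{\mathbb R^d}A^{(d/2)}(s^2+|y|^2)\,dy=C_1A(s^2)$$
with $C_1\ne0$. For $s\ge0$, the integral of $g$ over $H_{\theta,s}$ is therefore $-C_1\phi(s^2)/2$. Taking $s=0$ shows that $\int g\,dz=0$, and Part (1) follows.

For $0\le t\le1/4$, integrating by parts $d/2+1$ times gives
$$F(t)=\int_{1/4}^1\frac{A^{(d/2)}(\tau)}{\sqrt{\tau-t}}\,\mathrm d\tau=C_2\int_{1/4}^1\frac{(t+\tau d)\,\phi(\tau)}{\sqrt\tau\,(\tau-t)^{(d+3)/2}}\,\mathrm d\tau$$
with $C_2\ne0$. There are no boundary terms, because $\phi$ vanishes to infinite order at the endpoints. The last integrand is positive and has a positive derivative in $t$. Part (2) follows after changing the sign of $g$ if necessary. ∎

**The example.** Let $M=\sqrt{g^2+\psi}$, where $\psi$ is smooth, zero on $B_{1/2}$ and positive elsewhere. Then $M$ is smooth and positive, and $M=g$ on $B_{1/2}$. Let $g_1(z)=\delta g(2z)$, with $\delta>0$ so small that $|g_1|\le M/2$. Give $\mu$ a density proportional to $M-g_1$ on $B_1$, and put
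$$f=\frac12+\frac{g}{8(M-g_1)}\in\Big[\frac14,\frac34\Big].$$
Then $(f-\frac12)(M-g_1)=g/8$ on $B_1$, and $(f-\frac58)(M-g_1)=g_1/8$ on $B_{1/2}$. The function $g_1$ is supported in $B_{1/2}$, so Lemma 10 gives
$$f_H=\tfrac12\ \text{ if }\partial H\text{ meets }B_{1/2},\qquad f_{H\cap B_{1/2}}=\tfrac58\ \text{ if }\partial H\text{ meets }B_{1/4}. \tag{5}$$

On $B_{1/4}$, $f$ is a strictly increasing function of $g_1/g=\delta F(4t)/F(t)$, where $t=|z|^2$. This ratio has a positive derivative at $t=0$. The distribution of $f$ on $B_{1/4}$ therefore has infinite support. It follows that
$$c_J:=\inf_p\ 2\int_{B_{1/4}}(f-p)^2\,d\mu>0,$$
where the infimum is over measurable functions $p$ with at most $J$ values.

**Part (1).** If the hyperplane of a first-layer neuron meets $B_{1/2}$, the neuron outputs zero by (5). Otherwise $B_{1/2}$ lies in one cell. In both cases the logit is constant on $B_{1/2}$. The output therefore takes at most $J$ values there, and Pinsker's inequality gives the claim.

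**Part (2).** We show that the oscillation of each second-layer logit on $B_{1/4}$ tends to zero as $n\to\infty$. If the neuron is ungated, or its hyperplane misses $B_{1/4}$, then the logit is already constant there. Otherwise let $S$ be either side of the hyperplane.

Let $q_K$ be the logit of a first-layer neuron gated by $K$. Let $V$ be the closed span of all the $q_K$ in $L^1(\mu|_S)$. For $K=H_{\theta,s}$ with $1/2<s<1$, Lemma 10 shows that $q_K$ has nonzero values of opposite sign on $K$ and $K^c$. One such $K$ is disjoint from $S$, so $1\in V$. Consequently $\mathbf 1_K\in V$ for every half-space $K$ disjoint from $B_{1/2}$.

A bounded function on $S$ that annihilates $V$ thus has integral zero. By the support theorem, it also vanishes almost everywhere outside $B_{1/2}$. By the Hahn–Banach theorem, $V$ contains
$$v^*=\operatorname{logit}(f)\,\mathbf 1_{S\setminus B_{1/2}}+\operatorname{logit}(5/8)\,\mathbf 1_{S\cap B_{1/2}} .$$

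The bound $b$ on the weights is no obstacle. Every neighbourhood of $K$ contains infinitely many terms of the dense sequence. By Lemma 7, any multiple of $q_K$ can be approximated by sharing its coefficient among many distinct neurons. The upper limit of the neuron's loss on $S$ is therefore at most the loss of $v^*$ on $S$.

The neuron's logit equals a constant $\alpha_n$ on $S\cap B_{1/2}$. By (5), its loss on $S$ exceeds that of $v^*$ by at least $\mu(S\cap B_{1/2})\,\mathcal D(5/8,\sigma(\alpha_n))$. Hence $\alpha_n\to\operatorname{logit}(5/8)$. The limit is the same on both sides of the hyperplane, so the oscillation tends to zero.

The output neuron has a fixed number of inputs and bounded weights. Its oscillation on the part of $B_{1/4}$ in each cell therefore also tends to zero. Pinsker's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 3

If $f$ is almost everywhere constant, the bias of the output neuron suffices. Assume from now on that it is not. We identify sets that differ by a $\mu$-null set, so the complement of a regular half-space is again a regular half-space.

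A regular half-space $K$ is *informative* if $0<\mu(K)<1$ and $f_K\ne f_{K^c}$. For such a $K$, a *$K$-cap* is a regular half-space $H$ of positive measure that lies in one side $S\in\{K,K^c\}$ and has $f_H\ne f_S$.

We first show that the networks transmit caps. We then show that there are enough caps.

### D.1 Transmitting a cap

Let $q^b_{K,H}$ be the learned logit of either of the following units, with all weights in $[-b,b]$:

- a first-layer neuron gated by the pair $(K,H)$;
- a second-layer neuron gated by $H$, which reads the constant and one first-layer neuron gated by $K$.

**Lemma 11.** *Let $K$ be informative. For all large $b$, $\mathbf 1_K$ lies in the span of $1$ and $q^b_{K,K}$. If $H$ is a $K$-cap, then for all large $b$, $\mathbf 1_H$ lies in the span of $1$, $q^b_{K,K}$ and $q^b_{K,H}$.*

*Proof.* For any half-space $H$, the logit $q^b_{K,H}$ is constant on each cell $A$ generated by $K$ and $H$. We claim that its sigmoid tends to $f_A$ as $b\to\infty$ whenever $\mu(A)>0$. For the first unit this is immediate.

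For the second unit, let $\kappa_b$ and $\kappa_b'$ be the first-layer values on $K$ and $K^c$. Each is eventually constant, eventually $b$, or eventually $-b$, and the two are eventually distinct. So $1/(\kappa_b-\kappa_b')$ and $\kappa_b/(\kappa_b-\kappa_b')$ stay bounded as $b\to\infty$. Any prescribed pair of values on $K$ and $K^c$ is therefore realised by weights in $[-b,b]$ for all large $b$. On each side of $H$, the loss thus tends to its infimum over functions that are constant on the cells. This proves the claim.

For large $b$, then, $q^b_{K,K}$ takes different values on $K$ and $K^c$, which gives $\mathbf 1_K$. If $H\subset S$ is a $K$-cap, then $\mu(S\setminus H)>0$ and $f_H\ne f_{S\setminus H}$. So for large $b$,
$$q^b_{K,H}=\alpha\mathbf 1_H+\beta\mathbf 1_S+\gamma\mathbf 1_{S^c}\quad\text{with }\alpha\ne0 .\qquad∎$$

### D.2 Caps of all informative half-spaces

**Lemma 12.** *The constant $1$, the indicators of all informative half-spaces $K$, and the indicators of all their $K$-caps span a dense subspace of $L^1(\mu)$.*

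*Proof.* The signed measure $(f-\bar f)\mu$ is nonzero and compactly supported. Its Fourier transform is therefore analytic and not identically zero. Hence the directions $\theta$ in which this measure has a nonzero projection form a dense subset $\Theta$ of the sphere.

Fix $\theta\in\Theta$. All but countably many half-spaces with normal $\theta$ are regular, so one of them, $K$, is informative. Let $H$ be any regular half-space with normal $\theta$. Either $H\subset K$ or $H^c\subset K^c$. Write the inclusion that holds as $H'\subset S$.

Suppose $\mu(H')>0$. If $f_{H'}\ne\bar f$, then $H'$ is informative. If $f_{H'}=\bar f$, then $f_{H'}\ne f_S$, so $H'$ is a $K$-cap. In both cases, and trivially when $\mu(H')=0$, the indicator $\mathbf 1_H$ is in the span.

If a bounded function $\psi$ annihilates the span, then $\psi\mu$ has zero projection in every direction of $\Theta$. Its Fourier transform is continuous and vanishes on a dense set, so $\psi=0$ almost everywhere. ∎

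### D.3 Caps of a single half-space

For Lemmas 13 to 15, assume that $d\ge2$, that every hyperplane is $\mu$-null, and, after rescaling, that $\operatorname{supp}\mu\subset B_1$. For a half-space $K$ of positive measure define the signed measure
$$\gamma_K=(f-f_K)\,\mu|_K .$$
Call $K$ *blind* if there is an open set $U$ of half-spaces with two properties:

- $\gamma_K(H)=0$ for all $H\in U$;
- some $H_0\in U$ has a point of $\operatorname{supp}\mu\cap\operatorname{int}K$ on its boundary.

We then call $U$ a *witness* for $K$.

**Lemma 13.** *Let $t\mapsto K_t$ be a Lipschitz path of half-spaces of positive measure, defined on a bounded interval $I$. Then $\{f_{K_t}:K_t\text{ is blind}\}$ has Lebesgue measure zero.*

*Proof.* Witnesses can be chosen from a countable base. It therefore suffices to treat the set $I_U$ of times at which a fixed $U$ is a witness.

Fix $t\in I_U$ and write $K=K_t=\{a\ge0\}$, where $a(z)=\theta\cdot z-s$. Choose $H_0=\{a_0\ge0\}\in U$ and $y\in\operatorname{supp}\mu$ with $a_0(y)=0<a(y)$. For small $\eta>0$, the half-spaces $\{a_0\ge x\}$ and $\{a_0+\eta a\ge x\}$ belong to $U$ whenever $|x|\le\eta$. Define
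$$v(z)=\int_{-\eta}^{\eta}\Big(\mathbf 1[a_0(z)+\eta a(z)\ge x]-\mathbf 1[a_0(z)\ge x]\Big)\,dx .$$
This function is continuous, nonnegative on $K$ and positive at $y$. Hence $\int_Kv\,d\mu>0$. It also satisfies $|v|\le\eta|a|$.

Let $t'\in I_U$ and $K'=K_{t'}$. By Fubini's theorem, $\int v\,d\gamma_K=\int v\,d\gamma_{K'}=0$. Consequently
$$(f_K-f_{K'})\int_Kv\,d\mu=\int_Kv\,(f-f_{K'})\,d\mu-\int_{K'}v\,(f-f_{K'})\,d\mu .$$
The right side has absolute value at most $\eta\int_{K\triangle K'}|a|\,d\mu$. On $B_1\cap(K\triangle K')$, the affine functions defining $K$ and $K'$ have opposite signs, so $|a|=O(|t-t'|)$ there. Moreover $\mu(K\triangle K')\to0$ as $t'\to t$. Thus
$$|f_{K_t}-f_{K_{t'}}|=o(|t-t'|)\quad\text{as }t'\to t\text{ within }I_U .$$

Fix $\varepsilon>0$. Let $I_n$ be the set of $t\in I_U$ such that $|f_{K_t}-f_{K_{t'}}|\le\varepsilon|t-t'|$ for all $t'\in I_U$ within distance $1/n$ of $t$. Dividing $I$ into intervals of length at most $1/n$ shows that the image of $I_n$ has outer measure at most $\varepsilon|I|$. The sets $I_n$ increase to $I_U$, so the same bound holds for the image of $I_U$. Let $\varepsilon\to0$. ∎

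**Lemma 14.** *There is an informative half-space $K$ such that neither $K$ nor $K^c$ is blind.*

*Proof.* Suppose not. For $t\in(0,1)$, let $s(\theta,t)$ be the largest $s$ with $\mu(H_{\theta,s})\ge t$, and put $K(\theta,t)=H_{\theta,s(\theta,t)}$. This half-space has measure $t$. Since the support lies in $B_1$, we have $|s(\theta,t)-s(\theta',t)|\le|\theta-\theta'|$. Define
$$N(\theta,t)=\int_{K(\theta,t)}(f-\bar f)\,d\mu .$$
This is continuous in $\theta$ and $1$-Lipschitz in $t$. The means of $f$ on the two sides of $K(\theta,t)$ are
$$\bar f+\frac{N}{t}\qquad\text{and}\qquad\bar f-\frac{N}{1-t}. \tag{6}$$
By assumption, one of the two sides is blind whenever $N\ne0$.

Fix $t$ and move $\theta$ along a great circle. Lemma 13, applied to both sides, shows with (6) that $N(\theta,t)$ takes its values in a null set. By continuity it is constant. Hence $N(\theta,t)=N(t)$ does not depend on $\theta$. The half-spaces $K(\theta,\frac12)$ and $K(-\theta,\frac12)$ are complementary up to a null set, so $N(\frac12)=0$.

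Now fix $\theta$, and apply Lemma 13 to both sides of the path $s\mapsto H_{\theta,s}$, on the interval where $0<\mu(H_{\theta,s})<1$. We obtain a null set $E\ni0$ such that, for each $t$, either $N(t)/t\in E$ or $N(t)/(1-t)\in E$. A locally Lipschitz function has derivative zero almost everywhere on the preimage of a null set. So for almost every $t$,
$$N'(t)=\frac{N(t)}t\qquad\text{or}\qquad N'(t)=-\frac{N(t)}{1-t}.$$
In particular $|N'(t)|\le|N(t)|/\min\{t,1-t\}$. Grönwall's inequality, started at $t=\frac12$, gives $N\equiv0$.

Thus $(f-\bar f)\mu$ vanishes on all half-spaces, and so its Fourier transform vanishes. This makes $f$ almost everywhere constant, a contradiction. ∎

**Lemma 15.** *For $K$ as in Lemma 14, the indicators of $K$-caps span a dense subspace of $L^1(\mu)$.*

*Proof.* Let $\psi$ be a bounded function that annihilates these indicators, and put $\lambda=\psi\mu$. The set $C=B_1\setminus\operatorname{int}K$ is nonempty, compact and convex. Fix $\theta$. The half-space $H_{\theta,s}$ is disjoint from $C$ exactly when $s>s_0:=\max_{z\in C}\theta\cdot z$. The function $F(s)=\lambda(H_{\theta,s})$ is continuous and vanishes for $s>1$.

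Suppose $F(s)\ne0$ for some $s>s_0$. Every half-space $H$ near $H_{\theta,s}$ is disjoint from $C$ and has $\lambda(H)\ne0$. Such an $H$ has positive measure and lies in $K$ up to a null set, but is not a $K$-cap. Hence $\gamma_K(H)=0$.

Since $K$ is not blind, $\partial H_{\theta,s}$ misses $\operatorname{supp}\mu\cap\operatorname{int}K$. It also misses $C$, so it misses the whole support. By compactness, $F$ is constant near $s$.

Every nonzero level set of $F$ is therefore both open and closed in $(s_0,\infty)$. As $F$ vanishes for large $s$, it vanishes on this whole interval. By the support theorem, $\lambda$ is supported in $C$, so $\psi=0$ almost everywhere on $K$. The same argument applies to $K^c$. ∎

One dimension needs a separate argument.

**Lemma 16.** *Let $\mu$ be atomless on $\mathbb R$, and let $S$ be $\mathbb R$ or a half-line of positive measure. Let $V$ be the closed span in $L^1(\mu)$ of $\mathbf 1_S$ and the indicators of half-lines $H\subset S$ of positive measure with $f_H\ne f_S$. Then $V$ contains $\varphi(f)\mathbf 1_S$ for every bounded Borel function $\varphi$.*

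*Proof.* Parametrise $S$ by mass, starting from an infinite end. Then $\mu|_S$ becomes Lebesgue measure on $[0,\mu(S)]$, and each interval $[0,t]$ corresponds to a half-line.

Let a bounded function $\psi$ annihilate $V$. The Lipschitz functions $F(t)=\int_0^t\psi$ and $G(t)=\int_0^t(f-f_S)$ satisfy $FG=0$. Each has derivative zero almost everywhere on its own zero set, so $\psi\,(f-f_S)=F'G'=0$ almost everywhere. Hence
$$\int_S\psi\,\varphi(f)\,d\mu=\varphi(f_S)\int_S\psi\,d\mu=0 .$$
The Hahn–Banach theorem gives the claim. ∎

### D.4 Completing the proof

Let $v_T$ be $\operatorname{logit}f$ clipped to $[-T,T]$. Its excess loss tends to zero as $T\to\infty$, by dominated convergence.

For Parts (1) and (2), let $V$ be the span in Lemma 12. Its closure contains every $v_T$.

For Part (3), work in the affine hull of $\operatorname{supp}\mu$. Since $\mu$ is diffuse, all hyperplanes of this hull are null, and each of its half-spaces is the trace of a regular half-space of $\mathbb R^d$. The hull has positive dimension because $f$ is not constant. If the dimension is at least two, take $K$ from Lemma 14. If it is one, take any informative $K$. Let $V$ be the span of $1$, $\mathbf 1_K$ and the indicators of $K$-caps. Its closure contains every $v_T$, by Lemma 15 in the first case and by Lemma 16 on both sides of $K$ in the second.

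In all three parts, given $\varepsilon>0$, we can thus choose $v\in V$ with excess loss less than $\varepsilon$. By Lemma 11, for all large $b$ the function $v$ is a linear combination of $1$ and finitely many logits $q^b_{K,H}$ with regular $K$ and $H$. Fix such a $b$.

By density of the gates and Lemma 7, each of these logits is an $L^1(\mu)$ limit of logits that occur in the last hidden layer. In Part (1) we approximate the tuple $(K,H,\dots,H)$. In Part (2) we apply Lemma 7 to the two layers in turn. In Part (3) only $H$ needs to be approximated.

Some fixed linear combination of $1$ and finitely many of the hidden logits therefore has excess loss less than $\varepsilon$. This combination is available to the output neuron for all large $n$. Since $\mathcal E_{b,n}$ is nonincreasing in $n$, we obtain $\lim_n\mathcal E_{b,n}<\varepsilon$ for all large $b$. ∎

## Appendix E. Proof of Corollary 4

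**Necessity.** A one-layer network takes at most $2^m$ values, so it is not universal. For $d\ge2$, place the planar example of Theorem 2 in a two-dimensional subspace of $\mathbb R^d$. The resulting distribution is diffuse. Each half-space meets the subspace in a half-plane, the whole plane or the empty set. Theorem 2(1) with $J=2$ therefore shows that $(2,1)$ is not universal.

**Sufficiency.** Theorem 3(1) shows that $(2,m)$ is universal for $m\ge2$, and Theorem 3(3) shows that $(3,1)$ is universal.

For $d=1$, a diffuse distribution is either a point mass, for which the bias suffices, or atomless. For large $b$, a first-layer neuron gated by an informative half-line takes two distinct values. Lemma 16 with $S=\mathbb R$ then shows that $(2,1)$ is universal.

Finally, an extra ungated neuron with weights in $[-1,1]$ can copy its input, so appending it does not increase the loss. Universality therefore persists as $L$ grows. ∎
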